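# The Infinite-Width Limit of Feature Learning Is #P-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the computational complexity of the infinite-width limit of neural network training under the Maximal Update Parametrization ($\mu$P), known for one hidden layer as the mean-field limit. Evaluating this limit is #P-hard, already for one hidden layer, Gaussian initialization, square loss and any fixed learning rate. This holds for *every* Lipschitz, piecewise $C^1$ activation that is not affine. The output is hard to compute to exponential accuracy after a single gradient step, and to *constant* accuracy after polynomially many steps. For ReLU, tanh, erf, GELU and SiLU, constant accuracy is hard even under full-batch gradient descent. For smooth activations we prove a matching upper bound, and for affine activations the limit is computable in polynomial time.

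## 1 Introduction

Infinite-width limits replace a large random network by a simpler object. In the Neural Tangent Kernel (NTK) limit [13], training becomes a linear recursion. When the kernel has a closed form, as for ReLU and erf, this recursion can be evaluated to any precision in polynomial time [1]. Features do not move in this limit. The mean-field limit [5, 16] and its extension to deep networks, the $\mu$P limit [21], do learn features, but they have resisted efficient computation.

Yang and Hu [21] describe the obstacles. The Gaussian expectations have no closed form, Monte Carlo errors compound during training, and symbolic evaluation blows up even for polynomial activations. Their exact computations are therefore restricted to linear networks. Yang, Santacroce and Hu [22] changed the training algorithm in order to obtain a computable limit. These obstacles concern particular methods, and leave open whether a better algorithm exists.

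We show that none does, unless every counting problem in #P is easy. Our results are:

- **One step.** For every non-affine activation in our class, computing $b$ bits of the output after one step is #P-hard (Theorem 1).
- **Constant accuracy.** For the same activations, approximating the output to a fixed additive error is #P-hard, even when inputs, labels and outputs stay bounded (Theorem 2). For ReLU and for the usual analytic activations that vanish at zero, this holds for full-batch gradient descent (Theorem 3).
- **Upper bounds.** For smooth activations a #P oracle suffices. For affine activations no oracle is needed (Theorem 4).

By Toda's theorem [18], the lower bounds also exclude randomized algorithms with an NP oracle, unless the polynomial hierarchy collapses. The proofs expand the output in powers of the learning rate. We construct datasets for which one coefficient counts the perfect matchings of a graph, and we recover that coefficient by interpolation.

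Section 2 defines the problem. Section 3 treats the first step, and Section 4 treats general horizons. Proofs are in the appendices.

### 1.1 Related work

**Computing infinite-width limits.** The limit can be simulated by a finite network, or by sampling from its self-consistent equations [3]. General error bounds for finite networks grow exponentially with training time [16, 17]. Glasgow, Wu and Bruna [11] obtain polynomial bounds under stability conditions. For Bayesian mean-field networks, Vaintrob and Hänni [19] relate learnability at infinite and at polynomial width. Our lower bounds apply to all algorithms, whether or not they simulate neurons.

**Hardness of training.** Minimizing the loss of a finite network is NP-hard [2, 10]. The closest result we know is due to Doron-Arad and Mossel [6]. They prove #P-hardness of bit-level training problems for finite deep networks with polynomial activations, by encoding arithmetic circuits. Our problem has no optimization over weights and only one hidden layer, and constant accuracy is already hard.

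**Techniques.** Hayou [12] expands the output of deep linear $\mu$P networks in the learning rate, and shows that after one step only the linear term survives at infinite width. We use the same expansion for nonlinear networks, where higher terms survive. Related expansions appear in [8, 23]. Forming products from signed sums of neurons is standard [15], as are interpolation in counting reductions and the use of knapsack counts to prove that integrals are hard [7]. The instability that we use as an amplifier is the initial stage of the catapult phase [14]. Our upper bound uses the classical link between integration and counting [9].

## 2 Setup and Definitions

Consider the network $x\mapsto n^{-1}\sum_{i=1}^n a^i\phi(w^i\cdot x)$ on $\mathbb R^d$, with independent standard Gaussian weights. Both layers are trained on the square loss with learning rate $\eta n$ and batches $\mathcal B_0,\mathcal B_1,\dots$ of size $m$. This is $\mu$P for one hidden layer. The limit $n\to\infty$ is described by one random neuron $\theta_t=(a_t,w_t)$ with $\theta_0\sim\mathcal N(0,I_{d+1})$:

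$$
f_t(x)=\mathbb E\,[a_t\phi(w_t\cdot x)],\qquad
\theta_{t+1}=\theta_t-\frac\eta m\sum_{(x,y)\in\mathcal B_t}(f_t(x)-y)\,\big(\phi(w_t\cdot x),\ a_t\phi'(w_t\cdot x)\,x\big).
\tag{1}
$$

Note that $f_0=0$. For smooth activations, finite networks converge to (1) [21]. We take (1) as the definition of the limit.

The rational number $\eta>0$ and the activation $\phi$ are fixed throughout. We call $\phi$ **admissible** if it is Lipschitz, continuously differentiable outside a finite set, and not affine. On the finite set, $\phi'$ takes arbitrary fixed values. For ReLU we take $\phi'(0)\in[0,1]$.

### 2.1 What does it mean to compute the limit?

**Definition 1 (Instance).** An instance is an explicit list of batches $\mathcal B_0,\dots,\mathcal B_{T-1}$ and a test input $x_\star$, all with rational entries. Its value is $f_T(x_\star)$. It is *full-batch* if all batches coincide. It is *$R$-bounded* if all labels lie in $[-1,1]$, and every training or test input $x$ satisfies $|x|\le R$ and $|f_t(x)|\le R$ for all $t\le T$.

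Since the batches are listed, $T$ is at most the size of the instance. Boundedness excludes hardness caused by numerical overflow.

Let $\operatorname{pm}(\mathcal G)$ be the number of perfect matchings of a graph $\mathcal G$. Computing it is #P-complete [20].

**Definition 2 (Hardness).** Computing the limit to a given accuracy on a class of instances is *#P-hard* if $\operatorname{pm}$ can be computed in deterministic polynomial time from any oracle that has this accuracy on the class. The oracle may answer arbitrarily on other instances.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. Constants $C$ depend only on the fixed parameters, never on the instance. We set $L=\sup|\phi'|$. Let $\phi_0$ and $\phi_1$ be the even and odd parts of $\phi$. We fix $\rho\in\{0,1\}$ such that $\phi_\rho$ is not affine.

## 3 Hardness at $t=1$

**Intuitive analysis.** The $k$-th coefficient of $f_1$ in the learning rate is a sum of expectations of products of $k$ terms, each coming from a training sample. We arrange the samples in $k$ groups around a cycle of odd length. Sign symmetries then cancel every product except those that use each group once. Each group represents a product of linear forms, and the expectation of the resulting polynomial counts matchings.

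**Construction.** Let $k\ge3$ be odd, and let $\mathcal G$ be a graph on $\{1,\dots,k-1\}$ with edge set $E$. Name the coordinates of $w$ as
$$z,\ z',\ s,\ (u_i)_{i\le k},\ (\xi_i)_{i\le k},\ (v_e)_{e\in E}.$$
Fix a rational $B>0$, and define the test input by $w\cdot x_\star=B(z+z')$. With $Z\sim\mathcal N(0,1)$, set
$$
\Psi(y)=\mathbb E\,\phi(y+Z/2),\qquad \Phi(y)=\mathbb E\,\phi(B(y+Z)),\qquad h_j=\mathbb E\,\Phi^{(j)}(Z).
$$

Gaussian smoothing is injective on Lipschitz functions and preserves affine functions. The part of $\Psi$ with parity $\rho$ is therefore entire, Lipschitz and not affine, so it is not a polynomial. Fix $r\ge4$ with $r\equiv\rho\pmod 2$ and $\Psi^{(r)}(0)\ne0$. Define

$$
\pi_i=u_iu_{i+1}\,z\,s^{r-4}\sum_{e\ni i}v_e\quad(i<k),\qquad \pi_k=u_ku_1\,z^\rho s^{r-2-\rho}.
\tag{2}
$$

Each $\pi_i$ is a product of $r$ linear forms $l_{i1},\dots,l_{ir}$ of norm at most $\sqrt k$. The batch has one sample for each $i\le k$ and $\sigma\in\{\pm1\}^r$:

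$$
w\cdot x_{i\sigma}=\frac{\xi_i}2+\tau\sum_{\alpha=1}^r\sigma_\alpha l_{i\alpha}(w),\qquad y_{i\sigma}=\frac{k\lambda}{\eta}\prod_{\alpha=1}^r\sigma_\alpha .
\tag{3}
$$

Here $0\le\tau\le1/(4rk)$, so $|x_{i\sigma}|\le1$. Since $f_0=0$, varying $\lambda$ has the same effect on $f_1$ as varying the learning rate.

**Results.** The first lemma identifies the relevant coefficient.

**Lemma 1 (A coefficient that counts matchings).** *For the batch (3) and $|\lambda|<1/(Ck)$,*
$$f_1(x_\star)=\sum_{j\ge0} F_j(\tau)\lambda^j,\qquad |F_j(\tau)|\le(Ck)^{j+1}.$$
*The function $F_k$ extends holomorphically to $|\tau|\le1/(4rk)$, where it is bounded by $2^{Ck^2}$. Its coefficient of $\tau^{rk}$ is*
$$
\Psi^{(r)}(0)^k\,C_k\,h_{k-1+\rho}\,\operatorname{pm}(\mathcal G),
$$
*where $C_k\ge1$ depends only on $k$ and $r$.*

Some of the numbers $h_j$ may vanish. The next lemma shows that enough of them are large.

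**Lemma 2 (No long gaps).** *For every large enough $N$, there is $j\in[N,N^8]$ with $j\equiv\rho\pmod2$ and $|h_j|\ge2^{-N^4}$.*

> **Theorem 1 (Hardness after one step).** Let $\phi$ be admissible. Computing $f_1(x_\star)$ to accuracy $2^{-b}$, with $b$ given in unary, is #P-hard. This holds for inputs in the unit ball and labels in $[-1,1]$, with all entries having logarithmically many bits.

The proofs are in Appendix A. The reduction never evaluates $\phi$, so no computability assumption on $\phi$ is needed.

## 4 Hardness at Constant Accuracy

### 4.1 Amplification by further training

After one step, constant accuracy is easy to reach by sampling. Further steps, however, can move the low-order bits of $f_1(x_\star)$ into the leading position. Define
$$
G(\theta)=a\phi(w\cdot x_\star),\qquad \kappa=\mathbb E|\nabla G(\theta_0)|^2 .
$$
A step on the sample $(x_\star,y)$ multiplies a small residual by approximately $1-\eta\kappa$, as the next lemma shows.

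**Lemma 3 (One step on the test input).** *Let $\theta,\theta'$ be square-integrable functions of $\theta_0$, and let $\delta\in\mathbb R$. Put $\omega=\|\theta-\theta_0\|_2+\|\theta'-\theta_0\|_2+|\delta|$. Then*
$$
\mathbb E\,G(\theta'-\delta\nabla G(\theta))-\mathbb E\,G(\theta')=-\delta\kappa',
$$
*where $\kappa'\to\kappa$ as $\omega\to0$, uniformly in $\theta,\theta'$ and $d$. If $\phi$ is ReLU or $\phi'$ is Lipschitz, then $|\kappa'-\kappa|\le C\omega^{1/6}$ for $\omega\le1$.*

Since $|\phi'|$ is bounded below on some interval, $\kappa\ge2B^2\,\mathbb E\,\phi'(\sqrt2BZ)^2$ tends to infinity with $B$. From now on, $B$ is a fixed integer with $\eta\kappa\ge10$. Repeated steps on $(x_\star,y)$ then reveal the sign of $f_1(x_\star)-y$, and bisection on $y$ recovers $f_1(x_\star)$.

> **Theorem 2 (Constant accuracy, every activation).** For every admissible $\phi$ and every rational $\eta>0$, there are constants $R,\varepsilon>0$ such that computing the limit to accuracy $\varepsilon$ on $R$-bounded instances is #P-hard. Two distinct batches suffice.

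### 4.2 Full-batch gradient descent

In full-batch training, the samples that encode the graph keep acting during amplification. Bisection then returns a weighted sum of their contributions over all steps. We show that, to leading order, this sum is a polynomial in the inverse of the effective learning rate on $x_\star$. Changing the number of copies of $x_\star$ changes that rate, so the coefficients can be recovered by interpolation.

We call $\phi$ **strip-analytic** if it extends holomorphically, with bounded derivative, to a strip around the real axis.

> **Theorem 3 (Constant accuracy, full batch).** Let $\phi$ be ReLU, or let $\phi$ be strip-analytic and not affine, with $\phi(0)=0$. For every rational $\eta>0$, there are constants $R,\varepsilon>0$ such that computing the limit to accuracy $\varepsilon$ on $R$-bounded full-batch instances is #P-hard.

The second class includes tanh, erf, sin, GELU and SiLU, and its proof reuses the polynomials (2). For ReLU the mechanism is different. Neurons that cross a kink make the *second-order* coefficient #P-hard. By homogeneity, the ReLU result holds for any constant accuracy after rescaling the test input.

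### 4.3 A matching upper bound

> **Theorem 4 (Upper bounds).** Fix $R$. Suppose that $\phi$ and $\phi'$ are Lipschitz and computable in polynomial time. With a #P oracle, the value of an $R$-bounded instance can be computed to accuracy $2^{-b}$ in time polynomial in $b$ and the instance size. If $\phi$ is affine, no oracle is needed.

For these activations, Theorems 2 and 4 give a dichotomy. The problem is solvable in polynomial time if $\phi$ is affine, and is polynomial-time equivalent to #P otherwise. In the second case, a constant-accuracy approximation is as hard as computing polynomially many bits. The proofs for this section are in Appendix B.

## 5 Discussion and Limitations

Any efficient method for evaluating nonlinear feature-learning limits must restrict the instances or change the dynamics, unless #P is easy. The stability conditions of [11] and the modified algorithm of [22] are examples of these two options.

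Our results are worst-case statements in growing input dimension. The constant-accuracy reductions use numbers with polynomially many bits. They also use one direction in which the step size is linearly unstable, although outputs stay bounded over the queried horizon. We do not prove #P-hardness for gradient flow, for random data, or separately for each depth beyond one hidden layer. The upper bound does not cover discontinuous $\phi'$.

## A Proofs for Section 3

### A.1 Proof of Lemma 1

**Expansion in the learning rate.** Write $\theta_0=(a,w)$, and define
$$
P_i=2^{-r}\sum_\sigma\Big(\prod_\alpha\sigma_\alpha\Big)\phi(w\cdot x_{i\sigma}),\qquad Q_i=\partial_zP_i,\qquad P=\sum_iP_i,\qquad Q=\sum_iQ_i .
$$
The first step replaces $a$ by $a+\lambda P$ and $z$ by $z+\lambda aQ$. The coordinate $z'$ does not occur in the batch. Integrating it out gives
$$
f_1(x_\star)=\mathbb E\big[(a+\lambda P)\,\Phi(z+\lambda aQ)\big].
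$$
For $j\ge1$, Gaussian integration by parts gives $\Phi^{(j)}(y)=B\,\mathbb E[\phi'(B(y+Z))\mathrm{He}_{j-1}(Z)]$, where $\mathrm{He}_j$ is the Hermite polynomial. Hence
$$
\sup_{\mathbb R}|\Phi^{(j)}|\le BL\sqrt{(j-1)!}.
\tag{4}
$$
We also have $|Q|\le kL$, $\mathbb E|P|\le Ck$ and $\mathbb E|a|^j\le\sqrt{j!}$. Since $a$ is independent of $w$, the Taylor series of $\Phi$ can be integrated term by term for $|\lambda|<1/(Ck)$. This gives the bound on $F_j$, and
$$
F_k=\frac{\mathbb Ea^{k+1}}{k!}\,\mathbb E[Q^k\Phi^{(k)}(z)]+\frac{\mathbb Ea^{k-1}}{(k-1)!}\,\mathbb E[PQ^{k-1}\Phi^{(k-1)}(z)].
\tag{5}
$$

**Cancellation around the cycle.** Take indices modulo $k$. Both $P_i$ and $Q_i$ are odd in $u_i$, odd in $u_{i+1}$, and independent of the other $u$ coordinates. Expand (5), and consider a product in which index $i$ occurs $n_i$ times. Its expectation vanishes unless $n_{i-1}+n_i$ is even for every $i$. In that case all $n_i$ have the same parity. Their sum $k$ is odd, so they are all odd, and hence all equal to $1$. Thus $F_k=\Lambda(P_1,\dots,P_k)$, where
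$$
\Lambda(P_1,\dots,P_k)=\mathbb Ea^{k+1}\,\mathbb E\Big[\Phi^{(k)}(z)\prod_i\partial_zP_i\Big]+\mathbb Ea^{k-1}\sum_i\mathbb E\Big[\Phi^{(k-1)}(z)P_i\prod_{j\ne i}\partial_zP_j\Big].
\tag{6}
$$

**Expansion in $\tau$.** In each product in (6), $\xi_i$ occurs in exactly one factor. Integrating it out replaces $P_i$ by
$$
\bar P_i=2^{-r}\sum_\sigma\Big(\prod_\alpha\sigma_\alpha\Big)\Psi\Big(\tau\sum_\alpha\sigma_\alpha l_{i\alpha}\Big)=\tau^r\Psi^{(r)}(0)\,\pi_i+O(\tau^{r+1}).
$$
The last equality holds because the signed average of $(\sum_\alpha\sigma_\alpha l_{i\alpha})^j$ is $0$ for $j<r$ and $r!\,\pi_i$ for $j=r$.

The convolution formula for $\Psi$ gives $|\Psi(y)|+|\Psi'(y)|\le Ce^{3|y|^2}$ on $\mathbb C$. For complex $|\tau|\le1/(4rk)$, each product of $k$ factors $\bar P_i$ or $\partial_z\bar P_i$ is therefore at most $C^ke^{3|w|^2/16}$. Since $d=O(k^2)$, this and (4) prove holomorphy and the bound $2^{Ck^2}$. By multilinearity, the coefficient of $\tau^{rk}$ is $\Psi^{(r)}(0)^k\Lambda(\pi_1,\dots,\pi_k)$.

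**Counting.** We have $\mathbb E\prod_{i<k}\sum_{e\ni i}v_e=\operatorname{pm}(\mathcal G)$. Indeed, a choice of one incident edge per vertex contributes $1$ if every chosen edge is chosen by both endpoints, and $0$ otherwise. In $\prod_i\pi_i$, each $u_i$ has exponent $2$ and $s$ has an even exponent $n_s$.

If $\rho=0$, then $\partial_z\pi_k=0$, and only the term $i=k$ of the sum in (6) remains. It equals $\mathbb Ea^{k-1}\,\mathbb Es^{n_s}\,h_{k-1}\operatorname{pm}(\mathcal G)$.

If $\rho=1$, then $\pi_i=z\,\partial_z\pi_i$ for all $i$. Using $\mathbb E[z\Phi^{(k-1)}(z)]=h_k$ and $k\,\mathbb Ea^{k-1}=\mathbb Ea^{k+1}$, we find that (6) equals $2\,\mathbb Ea^{k+1}\,\mathbb Es^{n_s}\,h_k\operatorname{pm}(\mathcal G)$.

In both cases,
$$
\Lambda(\pi_1,\dots,\pi_k)=C_k\,h_{k-1+\rho}\operatorname{pm}(\mathcal G),\qquad C_k\ge1.
\tag{7}
$$
This completes the proof. ∎

### A.2 Proof of Lemma 2

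Let $H(y)=\mathbb E\,\phi_\rho(B(y+\sqrt2Z))$. This function is entire and not affine. It satisfies $|H'|\le BL$ on $\mathbb R$, and
$$
H'(y)=\sum_{j\ge1,\ j\equiv\rho}h_j\frac{y^{j-1}}{(j-1)!}.
$$
Suppose that the claim fails along a sequence $N\to\infty$, and let $|y|\le N^3$. The terms with $N\le j\le N^8$ sum to at most $2^{-N^4}e^{N^3}$ in absolute value. By (4), the terms with $j>N^8$ sum to at most $BL\sum_{i\ge N^8}(\sqrt e/N)^i$. Thus $H'=q_N+o(1)$ uniformly on $[-N^3,N^3]$, where $q_N$ is a polynomial of degree less than $N$.

Markov's inequality [4] states that $\sup_{[-A,A]}|q'|\le(\deg q)^2A^{-1}\sup_{[-A,A]}|q|$ for every polynomial $q$. It gives $|q_N'|\le(BL+o(1))/N$ on our interval. Therefore
$$H'(y)-H'(0)=\lim_N\,(q_N(y)-q_N(0))=0$$
for every real $y$. So $H$ is affine, a contradiction. ∎

### A.3 Proof of Theorem 1

Apply the interpolation lemma (Lemma 5 in Appendix C) in $\lambda$ to obtain $F_k(\tau)$, and then apply it in $\tau$. By Lemma 1, this computes
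$$
\Gamma_k\operatorname{pm}(\mathcal G),\qquad\text{where }|\Gamma_k|\ge C^{-k}|h_{k-1+\rho}|,
\tag{8}
$$
to any polynomial number of bits in polynomial time. The factor $\Gamma_k$ does not depend on $\mathcal G$. All interpolation nodes have $O(\log k)$ bits. By enlarging $J$ in Lemma 5, we can make all labels smaller than any prescribed positive constant.

**Removing the unknown factor.** Let the input graph have $N$ vertices. We may assume that $N$ is even and, after adding disjoint edges, large. For each odd $k\in[N+1,N^8+1]$, compute (8) to accuracy $2^{-N^{10}}$ for the graph made of $(k-1)/2$ disjoint edges. This graph has one perfect matching, so we obtain an estimate of $\Gamma_k$.

Choose $k$ with the largest estimate in absolute value. By Lemma 2, $|\Gamma_k|\ge2^{-N^9}$. Pad the input graph with disjoint edges to $k-1$ vertices, which preserves $\operatorname{pm}$. Compute (8) for it to the same accuracy, and divide by the estimate of $\Gamma_k$. Since $\operatorname{pm}\le N^N$, rounding gives the exact count.

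The argument works for every fixed $B$. Taking $B=1/2$ puts $x_\star$ in the unit ball. ∎

## B Proofs for Section 4

Throughout this appendix, $\zeta=w\cdot x_\star$ and $\chi_t=f_t(x_\star)-y$, where $y$ is the label attached to $x_\star$.

### B.1 Proof of Lemma 3

Integrating along a segment gives the identity with
$$
\kappa'=\int_0^1\mathbb E\big\langle\nabla G(\theta'-\vartheta\delta\nabla G(\theta)),\nabla G(\theta)\big\rangle\,d\vartheta.
$$
Kinks cause no difficulty: either $\zeta$ meets them at finitely many $\vartheta$, or $\zeta$ is constant and the term containing $\phi'$ vanishes.

We have $\|\nabla G(\theta)\|_2\le C(1+\|\theta-\theta_0\|_2)$. Hence, for $\omega\le1$, both arguments of $\nabla G$ are within $C\omega$ of $\theta_0$ in $L^2$. For any such argument $\tilde\theta$, Hölder's inequality gives
$$
\|\nabla G(\tilde\theta)-\nabla G(\theta_0)\|_2\le C\omega+C\|\phi'(\tilde\zeta)-\phi'(\zeta_0)\|_4 .
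$$
By Chebyshev's inequality, $\mathbb P(|\tilde\zeta-\zeta_0|>\omega^{2/3})\le C\omega^{2/3}$. Therefore
$$
\|\phi'(\tilde\zeta)-\phi'(\zeta_0)\|_4^4\le C\omega^{2/3}+\mathbb E\sup_{|x|\le\omega^{2/3}}|\phi'(\zeta_0+x)-\phi'(\zeta_0)|^4 .
$$
The last term tends to zero by dominated convergence. It is at most $C\omega^{2/3}$ if $\phi$ is ReLU or $\phi'$ is Lipschitz. ∎

### B.2 Proof of Theorem 2

Let $\mathcal B_0$ be a batch queried in Appendix A.3, with labels at most $\varepsilon$ in absolute value. Then $\|\theta_1-\theta_0\|_2\le C\varepsilon$, and $|f_1(x_\star)|\le1$ for small $\varepsilon$. Let every later batch consist of $m$ copies of $(x_\star,y)$, with $|y|\le1$.

Suppose $\chi_1\ne0$. We claim that $\chi_{t+1}/\chi_t\le-2$ as long as $|\chi_1|,\dots,|\chi_t|\le4\varepsilon$. By induction the earlier residuals grow geometrically, so $\sum_{j=1}^t|\chi_j|\le8\varepsilon$. Hence $\|\theta_j-\theta_0\|_2\le C\varepsilon$ for $j\le t+1$. For a small enough constant $\varepsilon$, Lemma 3 gives $\chi_{t+1}=(1-\eta\kappa')\chi_t$ with $\eta\kappa'\ge9$. This proves the claim.

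Apply Lemma 6 of Appendix C to the sequence $\chi_1,\chi_2,\dots$. With at most $b+1$ queries, it finds the sign of $f_1(x_\star)-y$ whenever $|f_1(x_\star)-y|\ge2^{-b}$. The queried trajectories stay within distance $1$ of $\theta_0$ in $L^2$, so they are $R$-bounded for a constant $R$. Bisection on $y$ gives $f_1(x_\star)$ to accuracy $2^{1-b}$. This implements the oracle used in Appendix A.3. ∎

### B.3 Proof of Theorem 3

Let $\mathcal G$ have $k-1$ vertices, with $k\ge3$ odd. The dataset has two parts:

- $m_0$ auxiliary samples $(\tau\bar x_j,y_j)$, specified in B.4 and B.5, with $m_0,|\bar x_j|\le\operatorname{poly}(k)$ and $|y_j|\le1$;
- $M$ copies of $(x_\star,y)$, with $m_0\le M<m_0+k$.

Put $m=m_0+M$, $\bar\eta=\eta M/m$ and $\gamma=\bar\eta\kappa$. Then $\gamma\ge5$.

**Scales.** Let $b=\operatorname{poly}(k)$ be the required number of bits. Set
$$K=k^{C_0},\qquad \tau=2^{-K},\qquad T=K^2,$$
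where $C_0$ is a large integer constant. We write $\tilde O(x)$ for a quantity bounded in absolute value by $K^{\operatorname{poly}(k)}x$, with a polynomial that does not depend on $C_0$. We choose $C_0$ last, so that each of these factors is at most $\tau^{-1/100}$.

**Decomposition of a step.** The update (1) reads
$$
\theta_{t+1}=\theta_t+U_t-\bar\eta\chi_t\nabla G(\theta_t),\qquad
U_t=\frac\eta m\sum_j\big(y_j-f_t(\tau\bar x_j)\big)\nabla[a\phi(\tau w\cdot\bar x_j)](\theta_t).
$$
Let $S_t=\sum_{j<t}|\chi_j|$. Since $\phi(0)=0$, we have $|\nabla G(\theta)|\le C|\theta|$. We also have $|U_t|=\tilde O(\tau)|\theta_t|$ as long as the auxiliary outputs are bounded by $1$, which holds when $|\theta_t|\le C|\theta_0|$. Induction now shows that, for $t\le T$ with $S_t\le1$,
$$
|\theta_t-\theta_0|\le(CS_t+\tilde O(\tau))|\theta_0|,\qquad \|\theta_t-\theta_0\|_2\le CS_t+\tilde O(\tau).
\tag{9}
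$$
The second bound uses the dimension-free estimate for $\|\nabla G\|_2$ from B.1.

The effect of the auxiliary samples on the test output is
$$\Delta_t=\mathbb E[G(\theta_t+U_t)-G(\theta_t)].$$

**Lemma 4 (Polynomial forcing).** *The auxiliary samples can be chosen so that, for $t\le T$ with $S_t\le1$,*
$$
\Delta_t=\nu\,p(t)+\tilde O\big(\tau(\nu+S_t)\big),\qquad p(t)=\sum_{j=0}^{k-1}d_j\binom tj .
$$
*Here $\nu$ is a known rational number with $\tau^{\operatorname{poly}(k)}\le\nu\le\tau$. The $d_j$ do not depend on $M,y,\tau$, and $|d_j|\le2^{\operatorname{poly}(k)}$. Moreover:*

1. *In the strip-analytic case, $d_0/\kappa$ has the form (8).*
2. *For ReLU, $|d_1/\Gamma-\operatorname{pm}(\mathcal G)|\le1/4$ for an explicit $\Gamma$ with $|\Gamma|\ge2^{-\operatorname{poly}(k)}$.*

We prove the lemma in B.4 and B.5, and first deduce the theorem.

**The critical label.** Let $\mathsf Dp(t)=p(t+1)-p(t)$, and define
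$$q=\sum_{j<k}(-1)^j\gamma^{-j-1}\mathsf D^jp.$$
Then $q(t+1)=(1-\gamma)q(t)+p(t)$, and $q(t)=\tilde O(1)$ for $t\le T$. Also,
$$
q(0)=\sum_{j=0}^{k-1}(-1)^j\frac{d_j}{\kappa^{j+1}}\,\bar\eta^{-j-1}.
\tag{10}
$$
Set $Z_t=\chi_t-\nu q(t)$, so that $Z_0=-y-\nu q(0)$. Suppose that $|Z_0|\ge2^{-b}\nu$. We claim that $Z_{t+1}/Z_t\le-2$ whenever $t<T$ and $|Z_0|,\dots,|Z_t|\le4\varepsilon$.

By induction, $S_{t+1}\le2|Z_t|+\tilde O(\nu)\le9\varepsilon$, and $\nu\le2^b|Z_t|=\tilde O(|Z_t|)$. Apply Lemma 3 with $\theta=\theta_t$, $\theta'=\theta_t+U_t$ and $\delta=\bar\eta\chi_t$. Together with (9), it gives
$$
\chi_{t+1}=(1-\gamma_t)\chi_t+\Delta_t,\qquad|\gamma_t-\gamma|\le C(|Z_t|+\sqrt\tau)^{1/6}\le1,
$$
provided that $\varepsilon$ is a small enough constant. Hence
$$
Z_{t+1}=(1-\gamma_t)Z_t+(\gamma-\gamma_t)\nu q(t)+(\Delta_t-\nu p(t)).
$$
The third term is $\tilde O(\tau)|Z_t|$ by Lemma 4. If $|Z_t|\le\sqrt\tau$, the second term is $\tilde O(\tau^{1/12})|Z_t|$. Otherwise it is $\tilde O(\nu)=\tilde O(\sqrt\tau)|Z_t|$. These two terms total at most $|Z_t|$, while $1-\gamma_t\le-3$. The claim follows.

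**Interpolation.** We have $|\chi_t-Z_t|\le\varepsilon$ and $T>\log_2(2^b/\nu)$. Lemma 6 therefore determines the sign of $Z_0$ whenever $|Z_0|\ge2^{-b}\nu$. By (9), the queries it makes in this case are $R$-bounded for a constant $R$. If $|Z_0|<2^{-b}\nu$, we stop by time $T$ and accept either answer.

Since $|q(0)|\le2^{\operatorname{poly}(k)}$, bisection on $y/\nu$ finds $q(0)$ to accuracy $2^{1-b}$ using only labels in $[-1,1]$. Repeat this for the $k$ values of $M$. The equations (10) form a Vandermonde system whose nodes are distinct nonzero rationals with $O(\log k)$ bits. Its inverse has entries at most $2^{\operatorname{poly}(k)}$. We thus obtain each $d_j/\kappa^{j+1}$ to any polynomial number of bits.

In the strip-analytic case, we conclude by removing the unknown factor as in A.3. For ReLU, $\kappa=2B^2$ is known, and rounding $d_1/\Gamma$ gives $\operatorname{pm}(\mathcal G)$. ∎

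In the next two subsections, let $\Omega=\{|\theta_0|\le K^2\}$. Gaussian tail bounds give
$$
\mathbb E\big[\mathbf 1_{\Omega^c}(1+|\theta_0|)^{\operatorname{poly}(k)}\big]\le e^{-K^2}\le\tau\nu .
\tag{11}
$$

### B.4 Proof of Lemma 4 for strip-analytic activations

The function $\phi_\rho$ is analytic, Lipschitz and not affine, so it is not a polynomial. Choose $r\ge4$ with $r\equiv\rho\pmod2$ and $\phi^{(r)}(0)\ne0$. Use (2) with this $r$. The auxiliary samples are given by $w\cdot\bar x_{i\sigma}=\sum_\alpha\sigma_\alpha l_{i\alpha}(w)$, with labels $\prod_\alpha\sigma_\alpha$. Set
$$c=\eta2^r\tau^r/m,\qquad \nu=c^k.$$
Applying the fundamental theorem of calculus $r$ times gives
$$
U_t=c\sum_i\nabla[a\hat P_i](\theta_t)-\frac\eta m\sum_jf_t(\tau\bar x_j)\nabla[a\phi(\tau w\cdot\bar x_j)](\theta_t),
\tag{12}
$$
where
$$
\hat P_i=\pi_i\cdot2^{-r}\int_{[-1,1]^r}\phi^{(r)}\Big(\tau\sum_\alpha\vartheta_\alpha l_{i\alpha}\Big)d\vartheta .
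$$

**Step 1: a reference trajectory.** On $\Omega$, define $\bar\theta_0=\theta_0$ and $\bar\theta_{t+1}=\bar\theta_t+\bar U_t$. Here $\bar U_t$ is (12) evaluated at $\bar\theta_t$, with $f_t$ replaced by $\bar f_t(x)=\mathbb E[\mathbf 1_\Omega\bar a_t\phi(\bar w_t\cdot x)]$. Put
$$\bar\Delta_t=\bar f_{t+1}(x_\star)-\bar f_t(x_\star),\qquad e_t=\sup_\Omega|\theta_t-\bar\theta_t|.$$

Both trajectories stay in a ball of radius $CK^2$. On that ball, each map $\nabla[a\phi(\tau w\cdot\bar x_j)]$ has size and Lipschitz constant $\tilde O(\tau)$. By (9) and (11), the auxiliary outputs of the two systems differ by $\tilde O(e_t+\tau\nu)$. Thus, on $\Omega$,
$$
|U_t-\bar U_t|=\tilde O(\tau(e_t+\tau\nu)),\qquad e_{t+1}\le(1+\tilde O(\tau))e_t+\tilde O(|\chi_t|+\tau\nu).
$$
It follows that $e_t=\tilde O(S_t+\tau\nu)$. Now write each increment of $G$ as $\int_0^1\langle\nabla G(\theta+\vartheta U),U\rangle d\vartheta$. On the ball, $\nabla G$ has size and Lipschitz constant $\tilde O(1)$. Using (11) again,
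$$
\Delta_t-\bar\Delta_t=\tilde O(\tau(S_t+\nu)).
\tag{13}
$$

**Step 2: symmetry.** Keep $K,T,\Omega$ and $m$ fixed. In the reference system, replace $c\sum_i\nabla[a\hat P_i]$ by $\sum_ic_i\nabla[a\hat P_i]$, and treat $c_1,\dots,c_k,\tau$ as independent complex variables.

On a polydisc whose inverse radius is $\tilde O(1)$, induction shows that each increment is at most a small constant divided by $T$. All arguments of $\phi$ then stay in a smaller strip. Hence $\bar\Delta_t$ is holomorphic and $\tilde O(1)$ on this polydisc.

The reflection $u_i\mapsto-u_i$ preserves $\Omega$, $x_\star$ and the multiset of auxiliary inputs. It negates $\hat P_{i-1}$ and $\hat P_i$ and fixes the others. So $\bar\Delta_t$ is unchanged when $c_{i-1}$ and $c_i$ are both negated, and hence when any even number of the $c_i$ are negated. The reflection $a\mapsto-a$ shows that negating all the $c_i$ negates $\bar\Delta_t$.

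Since $k$ is odd, $\bar\Delta_t$ is odd in each $c_i$ separately. Therefore $\bar\Delta_t=c_1\cdots c_k\,H_t$ with $H_t$ holomorphic. By the maximum principle, $H_t=\tilde O(1)$. At the actual parameter values, Cauchy's estimate gives
$$
\bar\Delta_t=\nu\,(H_t(0)+\tilde O(\tau)).
\tag{14}
$$

**Step 3: the leading coefficient.** Set $\tau=0$ and $c_i=c$ for all $i$. The second sum in (12) vanishes. A step then acts on functions by
$$\mathcal TF(\theta)=F(\theta+c\nabla V(\theta)),\qquad V=\phi^{(r)}(0)\,a\sum_i\pi_i.$$
Writing $[c^k]$ for the coefficient of $c^k$, we obtain
$$
H_t(0)=\mathbb E\big[\mathbf 1_\Omega\,[c^k](\mathcal T^{t+1}-\mathcal T^t)G\big]
=\sum_{j=0}^{k-1}\binom tj\,\mathbb E\big[\mathbf 1_\Omega\,[c^k](\mathcal T-I)^{j+1}G\big].
$$
The sum stops at $k-1$ because each factor $\mathcal T-I$ contributes at least one power of $c$.

Define $d_j=\mathbb E\,[c^k](\mathcal T-I)^{j+1}G$. For $i\le k$, the function $\mathcal T^iG(\theta)$ is holomorphic in $|c|\le(k(1+|\theta|))^{-C}$ and bounded there by $C(1+|\theta|)^2$. The integrand defining $d_j$ is thus at most $(k(1+|\theta_0|))^{Ck}$. This proves $|d_j|\le2^{\operatorname{poly}(k)}$. By (11), it also gives $H_t(0)=p(t)+\tilde O(\tau)$. Combining this with (13) and (14) proves the expansion of $\Delta_t$.

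Finally, $\mathcal TG=(a+cP)\,\phi(B(z+z'+ca\,\partial_zP))$ with $P=\phi^{(r)}(0)\sum_i\pi_i$. The computation (5)–(7) applies and gives
$$d_0=\phi^{(r)}(0)^k\,C_k\,h_{k-1+\rho}\operatorname{pm}(\mathcal G).$$
So $d_0/\kappa$ has the form (8). ∎

### B.5 Proof of Lemma 4 for ReLU

**Construction.** Give the edge $e=\{i,j\}$ the weight $W_e=k^i+k^j$, and let $W_\star=\sum_{i=1}^{k-1}k^i$. There are no carries in base $k$. An edge set therefore has total weight $W_\star$ exactly when it is a perfect matching.

Use coordinates $z,z',s,s',(v_e),(v'_e)$, and let $\beta=2^{-10k^2}$. Define
$$
g_\pm(w)=n_\pm\cdot w=z+16\beta\Big(\frac{s'}2\pm\Big(\sum_eW_ev_e-W_\star s\Big)\Big),
$$
$$
P(w)=s+s'+\sum_e\big(\phi(v_e)-\phi(v'_e)\big)+\beta\big(\phi(g_+)-\phi(g_-)\big).
$$
Note that $|n_+|^2=|n_-|^2\le2$. Since $s=\phi(s)-\phi(-s)$, we can write $P=\sum_jy_j\phi(w\cdot\bar x_j)$ with $|y_j|\le1$. This defines the auxiliary samples. Set $c=\eta\tau/m$ and $\nu=c^2$.

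Let $X=\sum_eW_e\mathbf 1_{v_e>0}-W_\star$. Off the coordinate hyperplanes,
$$
n_\pm\cdot\nabla P=16\beta\big(\tfrac12\pm X\big)+\beta\,n_\pm\cdot\big(\phi'(g_+)n_+-\phi'(g_-)n_-\big).
\tag{15}
$$
Since $X$ is an integer, (15) has absolute value at least $4\beta$ and sign $\varsigma_\pm=\operatorname{sign}(\frac12\pm X)$. When $g_\pm$ crosses zero upward, (15) changes by $\pm\beta|n_\pm|^2$.

**Step 1: the increment.** Put $\omega=S_t+\tau^2$. By (11) we may work on $\Omega$. From (9) and $f_0=0$, we get $f_t(\tau\bar x_j)=\tilde O(\tau(S_t+\tau))$. Hence
$$U_t=c\,(P(w_t),a_t\nabla P(w_t))+\tilde O(\tau\omega).$$
Let $\theta'=\theta_t+\vartheta U_t$, with corresponding components $a'$ and $\zeta'$. Then
$$
\Delta_t=c\int_0^1\mathbb E\Big[\phi(\zeta')P(w_t)+B\beta\,a'a_t\,\phi'(\zeta')\big(\phi'(g_+(w_t))-\phi'(g_-(w_t))\big)\Big]d\vartheta+\tilde O(\tau\omega).
\tag{16}
$$
It suffices to evaluate this expectation up to $\tilde O(\omega)$. Summing the updates gives
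$$
a_t=a_0+tcP(w_0)+\tilde O(\omega),\qquad w_t=w_0+ca_0\sum_{j<t}\nabla P(w_j)+\tilde O(\omega).
\tag{17}
$$
In these formulas, the absolute errors of the individual steps sum to $\tilde O(\omega)$.

**Step 2: straight trajectories.** Let $Y=(P(w_0),a_0\nabla P(w_0))$. We show that replacing $\theta_t$ by $\theta_0+tcY$, and $\theta'$ by $\theta_0+(t+\vartheta)cY$, changes the expectation in (16) by $\tilde O(\omega)$.

All these points lie within a deterministic distance $\tilde O(S_t+\tau)$ of $\theta_0$. Call one of the hyperplanes $\{w\cdot\bar x_j=0\}$ or $\{\zeta=0\}$ *close* if $w_0$ is within this distance of it. Some hyperplane is close with probability $\tilde O(S_t+\tau)$. Distinct hyperplanes meet at angles at least $2^{-\operatorname{poly}(k)}$. So two of them are close with probability $\tilde O((S_t+\tau)^2)=\tilde O(\omega)$, and we discard that event.

By (17), the replacement changes the continuous factors by $\tilde O(\omega)$ if no hyperplane is close, and by $\tilde O(S_t+\tau)$ otherwise. The expected error is $\tilde O(\omega)$.

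A discontinuous factor can change only if its own hyperplane is the close one. If this hyperplane is $\{\zeta=0\}$, then $\nabla P(w_j)$ is constant in $j$. The two arguments of $\phi'$ then differ by $\tilde O(\omega)$.

Suppose instead that the close hyperplane is $\{g=0\}$, with $g=g_\pm$. Let $V^-$ and $V^+$ be the values of (15) on its negative and positive sides. Up to errors of total size $\omega'=\tilde O(\omega)$, the increments of $g(w_j)$ are $ca_0V^-$ or $ca_0V^+$ according to the side, with an intermediate value on the hyperplane itself. There are two cases.

- If $4\beta c|a_0|\le\omega'$, then $g$ moves by $\tilde O(\omega)$ along both the true and the straight trajectory.
- Otherwise $g(w_j)$ is strictly monotone. It follows the straight trajectory to within $\omega'$ until it first reaches or crosses zero. At all later steps, both trajectories are on the far side of the hyperplane.

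In every case, the true and straight signs agree unless the straight value is $\tilde O(\omega)$. The gradient $\nabla P$ takes $\tilde O(1)$ values, and $a_0$ is independent of $w_0$. A union bound over these values and the bounded Gaussian density show that this event has probability $\tilde O(\omega)$.

**Step 3: expansion.** Expand the resulting expectation to first order in $c$. By the same estimates for one and two close hyperplanes, the remainder is $\tilde O(\tau^2)$.

The zeroth-order term vanishes. Indeed, $s$ and $s'$ are centered and independent of $\zeta$, the terms in $v_e$ and $v'_e$ cancel, and $(\zeta,g_+)$ has the same law as $(\zeta,g_-)$.

The first-order changes of the continuous factors are odd in $a_0$, so they have mean zero. Crossings of $\{\zeta=0\}$ contribute a multiple of $\mathbb Ea_0^3=0$, because $\nabla P$ is the same on both sides.

It remains to count crossings of $\{g_\pm=0\}$. Condition on $a_0$ and on the component of $w_0$ orthogonal to $n_\pm$. The indicator $\phi'(g_\pm)$ switches on over an interval of initial values of length $tc\,(a_0V^-)_+$. It switches off over an interval of length $tc\,(-a_0V^+)_+$. The density of $g_\pm$ at zero is $(\sqrt{2\pi}|n_\pm|)^{-1}$. By (15),
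$$
\mathbb E_{a_0}\Big[a_0^2\big((a_0V^-)_+-(-a_0V^+)_+\big)\Big]=\frac{\mathbb E|a_0|^3}2\big(|V^-|-|V^+|\big)=\mp\sqrt{2/\pi}\;\beta|n_\pm|^2\varsigma_\pm .
$$
Substituting in (16) gives $\Delta_t=c^2d_1t+\tilde O(\tau\omega)$, where
$$
d_1=-\frac{B\beta^2|n_+|}{\pi}\sum_\pm\mathbb E\big[\mathbf 1_{\zeta_0>0}\,\varsigma_\pm\ \big|\ g_\pm(w_0)=0\big].
$$
Since $\tau^2=\tilde O(\nu)$, this is the required expansion, with $p(t)=d_1t$.

**Step 4: counting.** Conditioning on $g_\pm=0$ projects a standard Gaussian vector onto $n_\pm^\perp$. This projection differs from the projection onto $\{z=0\}$ by $O(\beta k^k)$ in operator norm. Under the natural coupling, the signs of $\zeta$ and of all the $v_e$ agree except with probability $O(\beta k^{k+2})$, which is below $2^{-|E|}/16$.

Given $z=0$, these signs are independent and uniform. Moreover, $\varsigma_++\varsigma_-=2\cdot\mathbf 1_{X=0}$. The sum in $d_1$ is therefore within $2^{-|E|}/4$ of
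$$\mathbb P(X=0)=2^{-|E|}\operatorname{pm}(\mathcal G).$$
The lemma follows with $\Gamma=-2^{-|E|}B\beta^2|n_+|/\pi$. ∎

### B.6 Proof of Theorem 4

Let $N$ be the instance size. Regard $\theta_t$ as a function of $\theta_0$ and of the list of earlier residuals, each restricted to $[-R-2,R+2]$. A step multiplies $1+|\theta|$ by at most a constant, so $|\theta_t|\le C^N(1+|\theta_0|)$.

On the cube $\{|\theta_0|_\infty\le A\}$, with $A\ge1$, each step is $C^NA$-Lipschitz in the state and the residuals. The integrand $a_t\phi(w_t\cdot x)$ is therefore $\mathcal L$-Lipschitz, with $\mathcal L=(2A)^{O(N^2)}$. It can be evaluated to polynomially many bits in polynomial time. The complement of the cube contributes at most $C^Ne^{-A^2/4}$ to its expectation.

Compute the outputs in order of time, using the previously computed residuals. Suppose each integration, including truncation, has error at most $\iota$. Then the accumulated error is at most $(2\mathcal L)^{T+1}\iota$. Take $\iota=2^{-b}(2\mathcal L)^{-T-1}$, which also keeps the computed residuals in the allowed range.

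Some $A=\operatorname{poly}(N,b)$ makes the truncation error at most $\iota/2$. A Riemann sum with $2^{\operatorname{poly}(N,b)}$ terms, each rounded to polynomially many bits, approximates the Gaussian integral over the cube to within $\iota/2$. After scaling by a power of two, this sum is a difference of two #P functions. Only polynomially many such sums are needed.

If $\phi$ is affine, the vector $(1,a_t,w_t)$ evolves by a linear map whose entries are determined by the residuals. Each output is a linear function of the second-moment matrix of this vector. Matrix multiplication then replaces integration, and the same error analysis applies. ∎

## C Technical Lemmas

**Lemma 5 (Interpolation).** *Let $J\ge1$ be an integer and $A\ge2$. Suppose that $g(x)=\sum_jg_jx^j$ on $[0,1/(20J)]$, with $|g_j|\le AJ^j$. For some $D=O(b+k\log(20J)+\log A)$, the coefficient $g_k$ can be computed to accuracy $2^{-b}$ in time $\operatorname{poly}(D)$ from the values $g(i/(20JD))$, $0\le i\le D$, each given to accuracy $20^{-D}$.*

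*Proof.* On $[0,1]$, the function $x\mapsto g(x/(20J))$ is within $A\,20^{-D}$ of its Taylor polynomial of degree $D$. Consider the Lagrange basis for the nodes $i/D$. The absolute values of all coefficients of all basis polynomials sum to at most
$$
\sum_{i=0}^D\frac{(2D)^D}{i!\,(D-i)!}=\frac{(4D)^D}{D!}\le11^D .
$$
Interpolation therefore recovers $g_k$ with error at most $(20J)^k(A+1)(11/20)^D$. ∎

**Lemma 6 (Reading a sign).** *Let $0<\varepsilon<1/4$, $Z_0\ne0$ and $t_\star=\max\{0,\lceil\log_2(1/|Z_0|)\rceil\}$. Suppose that $|\chi_t-Z_t|\le\varepsilon$ for $t\le t_\star$. Suppose also that $Z_{t+1}/Z_t\le-2$ whenever $t<t_\star$ and $|Z_0|,\dots,|Z_t|\le4\varepsilon$. Then the sign of $Z_0$ can be found from $\varepsilon$-accurate estimates of $\chi_t$ for $t\le t_\star$. An estimate at time $t$ is requested only if $|Z_j|\le4\varepsilon$ for all $j<t$.*

*Proof.* Request the estimates $\hat\chi_0,\hat\chi_1,\dots$ in order, and stop at the first $t$ with $|\hat\chi_t|>2\varepsilon$. Each estimate is within $2\varepsilon$ of the corresponding $Z_j$. Before stopping, we therefore have $|Z_j|\le4\varepsilon$, so the sequence alternates in sign and at least doubles in size at each step. The procedure must stop by time $t_\star$. At the stopping time $\hat\chi_t$ has the sign of $Z_t$, and hence $\operatorname{sign}Z_0=(-1)^t\operatorname{sign}\hat\chi_t$. ∎
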